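# Maximum Likelihood on Networks: Cascades of Degeneracies and Random Graph Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood can replace entropy maximisation when a distribution on all graphs with $N$ vertices is fitted to summary statistics. Ghosh and Chaudhuri found numerically that such a fit can be strongly degenerate. We ask which random graph it is.

For any number of constraints linear in the edges, we show that the fit lies within two edges, in expected edit distance, of a *cascade*: one uniform random variable decides which pairs of vertices are frozen, and all other pairs are fair coins. When the expected degrees are prescribed, we identify the cascade up to $O(\log^{3/2}N)$ edges, uniformly over all admissible targets. Its edge probabilities solve a lexicographic minimax problem. The locations and masses of its degeneracies are read off from the barycentric subdivision of the polytope of degree sequences.

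We also obtain the asymptotics of the Wilks statistic and a graph limit theorem. In contrast with the maximum entropy model, the limit is random: every distribution on $[1/8,1/4]$ occurs as the limiting law of the triangle density.

## 1 Introduction

This paper concerns the random graph obtained by maximising a likelihood under constraints on network statistics. We place a weight on each graph with $N$ labelled vertices, require certain statistics to have given means, and maximise the product of the weights. This is Owen's empirical likelihood [12], applied to the complete list of graphs.

Maximising the entropy of the weights instead leads to exponential random graph models. For constraints linear in the edges, the resulting edges are independent. For degree constraints one obtains the $\beta$-model, which Chatterjee, Diaconis and Sly [3] connected with a deterministic graph limit. Recent work on the Lagrange multipliers of entropy maximisation for networks can be found in [9].

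Much less is known for empirical likelihood. Schennach [14] pointed out that biased constraints push large weights onto a few extreme observations. Ghosh and Chaudhuri [8] found the location and mass of this degeneracy for a single constraint. They also compared the two procedures on all graphs with seven vertices, under a triangle constraint, and saw a much stronger degeneracy for empirical likelihood. Their treatment of networks, and of the weights under several constraints, is numerical.

Here we describe the whole fitted distribution, with the number of constraints allowed to grow with $N$. In particular, we find the empirical likelihood counterpart of the $\beta$-model. Entropy maximisation meets the constraints by biasing each edge. Empirical likelihood turns out to meet them by freezing a random set of edges and leaving the others unbiased. The possible frozen sets are nested, and in the limit they can form a continuum.

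Our starting point is to write the optimal weights as a mixture of Gibbs measures over the temperature. This device is known in statistical physics as superstatistics [2]. It applies to weights of $q$-exponential form, and graph ensembles of that form have recently been studied by Dobáš, Garlaschelli and Jizba [5]. Approximation by mixtures of product measures in transport distance is familiar from the work of Eldan [6] and Eldan and Gross [7]. The minimax solution that appears below is the strict approximation of Rice [13] (see also [4]), and we use Stanley's description [15] of the degree polytope as a zonotope.

Two further ingredients drive the results. The first is that, for empirical likelihood, the mixture carries at most one unit of thermal energy in total, however many edges and constraints there are. The second is a polylogarithmic stability bound for the minimax solution of the degree equations.

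## 2 Set up and Model

### 2.1 Notations and Problem Description

Let $N\ge3$, and let $E$ be the set of unordered pairs from $\{1,\dots,N\}$. A graph is a vector $x\in\{-1,1\}^E$, with $x_e=1$ when $e$ is an edge. There are $n=2^{|E|}$ graphs.

Let $A$ be a real matrix with columns indexed by $E$, and put $h(x)=Ax-D$ for a target vector $D$. We study

$$
\hat w=\operatorname{argmax}\Big\{\prod_x w(x)\ :\ w\ge0,\ \sum_xw(x)=1,\ \sum_xw(x)h(x)=0\Big\}. \tag{2.1}
$$

We call $D$ *admissible* if $D=Az$ for some $z\in(-1,1)^E$. This says exactly that some feasible $w$ is strictly positive, and we always assume it in (2.1). Then $\hat w$ is unique and strictly positive. Under the uniform law $G(N,1/2)$ the mean of $h$ is $-D$, so the constraints are mis-specified whenever $D\neq0$.

By *degree constraints* we mean the choice

$$
(Ax)_i=\sum_{j\ne i}x_{ij}=2\deg_x(i)-(N-1),\qquad (A^T\nu)_{ij}=\nu_i+\nu_j .
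$$

This matrix has rank $N$.

For two laws on graphs, $\mathbf d$ denotes the least expected number of pairs on which the two graphs differ, over all couplings. The letter $C$ denotes absolute constants, which may change from line to line.

For $\sigma\in\{-1,0,1\}^E$, let $P_\sigma$ be the law under which $x_e=\sigma_e$ whenever $\sigma_e\ne0$, while the other coordinates are independent fair signs. For a real number $a$ put

$$
a^{[u]}=\operatorname{sgn}(a)\,1\{|a|>u\},
$$

and apply this notation entrywise to vectors and functions. The *cascade* with mean $y\in[-1,1]^E$ is

$$
R_y=\int_0^1P_{y^{[u]}}\,du .
$$

To sample it, draw one uniform variable $U$, freeze each pair with $|y_e|>U$ at $\operatorname{sgn}(y_e)$, and toss fair coins for the rest.

### 2.2 An Illustrative Example

**Example 2.1.** Give vertex $i$ the label $v_i=(2i-N-1)/N$, and let $F:[0,1]\to[0,1)$ be non-decreasing. Prescribe the degrees by

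$$
D_i=\operatorname{sgn}(v_i)\,(N|v_i|-1)\,F(|v_i|).
$$

Vertex $i$ then has expected degree about $\frac N2(1+v_iF(|v_i|))$. Our results show that $\hat w$ is close to the cascade with mean

$$
y_{ij}=\operatorname{sgn}(v_i+v_j)\,F\big(\max(|v_i|,|v_j|)\big). \tag{2.2}
$$

In this cascade, the vertices with $F(|v_i|)\le U$ span an Erdős–Rényi graph of random size. Any other vertex is joined to all vertices of smaller $|v|$ if its label is positive, and to none of them if its label is negative.

For instance, take $F(t)=\tau t^3$ with $0<\tau<1$. In the limit, the triangle density equals $1/8$ with probability $1-\tau$, and is otherwise uniform on $[1/8,1/4]$. The $\beta$-model with the same expected degrees has independent edges, so its triangle density has variance $O(N^{-2})$.

### 2.3 Preliminary Considerations

The usual Lagrange multiplier calculation [12] gives a vector $\hat\lambda$ such that

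$$
\hat w(x)=\frac1{nH(x)},\qquad H(x)=1+\langle\hat\lambda,h(x)\rangle>0. \tag{2.3}
$$

We need two elementary properties of cascades. For $a,b\in[-1,1]$,

$$
\int_0^1|a^{[u]}-b^{[u]}|\,du=|a-b| . \tag{2.4}
$$

Sharing the coins gives $\mathbf d(P_\sigma,P_{\sigma'})\le\frac12\|\sigma-\sigma'\|_1$. In the other direction, the means of any two laws differ by at most $2\mathbf d$ in $\ell^1$. Hence

$$
\mathbf d(R_y,R_{y'})=\tfrac12\|y-y'\|_1 . \tag{2.5}
$$

Write $\sigma\preceq\sigma'$ if $\sigma'$ agrees with $\sigma$ on the support of $\sigma$. A totally ordered set of sign vectors is a *chain*. If a random sign vector $\sigma$ takes values in a chain and has mean $y$, then it has the same law as $y^{[U]}$. Therefore

$$
\mathbb E\,P_\sigma=R_{\mathbb E\sigma}. \tag{2.6}
$$

Now consider degree constraints. A *pattern* is a vector $\operatorname{sgn}(A^T\nu)$ with $\nu\in\mathbb R^N$. For a pattern $\sigma$, the law $P_\sigma$ is that of a threshold graph with ties broken at random: $i$ and $j$ are joined if $\nu_i+\nu_j>0$, are not joined if $\nu_i+\nu_j<0$, and toss a coin otherwise.

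Let $\mathcal B_N$ be the set of convex combinations of chains of patterns. Equivalently, $y\in[-1,1]^E$ belongs to $\mathcal B_N$ when every $y^{[u]}$, $u\ge0$, is a pattern. Let $Z=A[-1,1]^E$ be the polytope of degree sequences, in our centred coordinates.

**Proposition 2.2.** *For every $D\in Z$ there is exactly one $y\in\mathcal B_N$ with $Ay=D$. We denote it by $Y(D)$. It is also the unique solution of $Ay=D$ for which the list of the $|y_e|$, sorted in decreasing order, is lexicographically smallest.*

The proof is in Section 8. It shows that the points $A\sigma$ are the centres of the faces of $Z$. The coefficients in $Y(D)=\sum_k\alpha_k\sigma^k$ are the coordinates of $D$ in the barycentric subdivision of $Z$.

## 3 Main Results

### 3.1 Degeneracy under arbitrary linear constraints

We first show that the fitted law is essentially determined by its edge probabilities.

**Theorem 3.1.** *Let $A$ be any matrix, let $D$ be admissible, and let $\hat y=\sum_x\hat w(x)\,x$. Then*

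$$
\mathbf d(\hat w,R_{\hat y})\le2 .
$$

This covers degrees, edge counts between communities, and arbitrary covariates on pairs.

**Remark 3.1.** The bound cannot be replaced by one tending to zero. Take $h(x)=x_e+x_f-1$ for two pairs $e\ne f$. The law of $(x_e,x_f)$ under $\hat w$ does not depend on $N$. By (2.3) it gives different masses to $(1,-1)$ and $(-1,-1)$, whereas $R_{\hat y}$ gives them equal masses.

### 3.2 The optimal weights under degree constraints

For degree constraints we can identify the cascade directly from the target.

**Theorem 3.2.** *Under degree constraints, for every $N\ge3$ and every admissible $D$,*

$$
\mathbf d\big(\hat w,R_{Y(D)}\big)\le C\log^{3/2}N .
$$

*In particular, $\|\hat y-Y(D)\|_1\le C\log^{3/2}N$.*

The error is a total over all $\binom N2$ pairs, and $D$ may be arbitrarily close to the boundary of $Z$.

The approximating law is a mixture $\sum_{k=0}^N\alpha_kP_{\sigma^k}$ along a chain of patterns $0=\sigma^0\prec\dots\prec\sigma^N$. The term $k=0$ is $G(N,1/2)$. The remaining terms are the degeneracies, with locations $\sigma^k$ and masses $\alpha_k$. Their total mass is

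$$
\tau=1-\alpha_0=\|Y(D)\|_\infty=\min\{\|z\|_\infty:Az=D\}<1 .
$$

When the target degrees are repeated, the approximation also holds in total variation.

**Theorem 3.3.** *Under degree constraints, suppose that every value among $D_1,\dots,D_N$ occurs at least $r\ge2$ times. Then*

$$
d_{TV}\big(\hat w,R_{Y(D)}\big)\le C\Big(\frac1r+\frac{\log^{3/2}N}{r^2}\Big).
$$

### 3.3 The Wilks statistic

Let $\mathbf L=-2\sum_x\log(n\hat w(x))$. To leading order, it depends only on the total degenerate mass.

**Theorem 3.4.** *Under degree constraints,*

$$
0\le\log\frac1{1-\tau}-\frac{\mathbf L}{2n}\le\frac{C}{N(1-\tau)} .
$$

For one constraint with unbounded errors, [8] shows that $\mathbf L/2n$ is asymptotic to the degenerate mass, which there tends to zero. Theorem 3.4 gives the corresponding relation for $N$ constraints and a mass of order one.

## 4 The large network perspective

Divide $[0,1]$ into $N$ equal intervals. For $y\in[-1,1]^E$, let $W_y$ be the function on $[0,1]^2$ equal to $y_{ij}$ on the $(i,j)$-th square and to zero on the diagonal squares. Put $\delta_y(s)=\int_0^1W_y(s,t)\,dt$. This equals $(Ay)_i/N$ on the $i$-th interval.

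Graphs are identified in the same way with their $0$–$1$ adjacency functions. They are compared in the cut norm $\|W\|_\square=\sup_{S,T}|\int_{S\times T}W|$, for which subgraph densities are continuous [11].

**Theorem 4.1.** *For each $N$, let $D^{(N)}$ be an admissible degree target with non-decreasing coordinates. Suppose that the step functions with values $D_i^{(N)}/N$ converge in $L^1[0,1]$ to $\delta$. Then:*

1. *$W_{Y(D^{(N)})}$ converges in $L^1$ to a function $W$ that depends only on $\delta$.*
2. *Graphs $G_N$ with the fitted laws can be coupled with one uniform variable $U$ so that*
$$
\big\|G_N-\tfrac12\big(1+W^{[U]}\big)\big\|_\square\to0\quad\text{in probability.}
$$

The limit takes only the values $0$, $\frac12$ and $1$. It is the constant $\frac12$ with probability $1-\|W\|_\infty$. This probability lies strictly between $0$ and $1$ whenever $\delta\ne0$ and $\tau$ stays bounded away from $1$, so in all such cases the limit is random.

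**Corollary 4.2.** *For every probability distribution on $[1/8,1/4]$, there are admissible degree targets for which the triangle density of $G_N$ converges in law to that distribution.*

## 5 Discussion

The fitted law is poorly summarised by its means. With probability close to $1-\tau$, a draw from it is, up to a few edges, an Erdős–Rényi graph that ignores the target altogether. The constraints are met by the remaining draws, in which parts of the graph are deterministic.

The results also make the model easy to simulate approximately. Problem (2.1) has $2^{\binom N2}$ variables, whereas $Y(D)$ has $\binom N2$ coordinates and can be computed by linear programming [1].

We do not know whether the factor $\log^{3/2}N$ in Theorem 3.2 can be replaced by a constant. Our arguments concern the complete enumeration of graphs, and constraints linear in the edges. They do not cover a constraint on the triangle count itself.

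## 6 The fitted law as a cascade

In this section $A$ is arbitrary. Put $c=-2A^T\hat\lambda$. By (2.3),

$$
H(x)=\epsilon+\sum_e|c_e|\,1\{c_ex_e<0\},\qquad \epsilon=\min_xH(x)>0 .
$$

Let $X$ have law $\hat w$, let $\xi$ be an independent standard exponential variable, and define

$$
\beta=\frac{\xi}{H(X)},\qquad b_e=\beta|c_e|,\qquad \psi(b)=\frac b{1+\mathrm e^b},\qquad \Psi=\sum_e\psi(b_e).
$$

The following lemma is proved at the end of the section.

**Lemma 6.1.** *The variable $\beta$ has the decreasing density*

$$
f(\beta)=\mathrm e^{-\beta\epsilon}\prod_e\frac{1+\mathrm e^{-\beta|c_e|}}2,\qquad\beta>0 .
$$

*Given $\beta$, the $X_e$ are independent. They are fair when $c_e=0$, and otherwise $\mathbb P(c_eX_e<0\mid\beta)=1/(1+\mathrm e^{b_e})$. Moreover, $\mathbb E\Psi\le1$ and $\mathbb E\Psi^2\le2$.*

**Proof of Theorem 3.1.** Define

$$
\sigma^\circ_e=\operatorname{sgn}(c_e)\,1\{b_e>1\},\qquad y^\circ=\mathbb E\sigma^\circ .
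$$

As $\beta$ increases, $\sigma^\circ$ moves up a chain. Thus $\mathbb EP_{\sigma^\circ}=R_{y^\circ}$ by (2.6).

Given $\beta$, couple $X$ with a sample from $P_{\sigma^\circ}$ optimally in each coordinate. The probability of a disagreement at $e$ is

$$
\frac{\mathrm e^{b_e}-1}{2(1+\mathrm e^{b_e})}\quad\text{if }b_e\le1,\qquad\qquad\frac1{1+\mathrm e^{b_e}}\quad\text{if }b_e>1 .
$$

Since $\mathrm e^b-1\le2b$ on $[0,1]$, both expressions are at most $\psi(b_e)$. Summing over $e$ and using Lemma 6.1, we get

$$
\mathbf d(\hat w,R_{y^\circ})\le1,\qquad\text{and hence}\qquad\|\hat y-y^\circ\|_1\le2 . \tag{6.1}
$$

By (2.5), $\mathbf d(R_{y^\circ},R_{\hat y})\le1$. The triangle inequality completes the proof. ∎

**Proof of Lemma 6.1.** The joint density of $(X,\beta)$ is

$$
\hat w(x)H(x)\mathrm e^{-\beta H(x)}=n^{-1}\mathrm e^{-\beta H(x)} .
$$

It factorises over the pairs, which gives both $f$ and the conditional law of $X$. Since $\xi=\beta H(X)$, we obtain

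$$
\mathbb E[\xi\mid\beta]=\beta\epsilon+\Psi\ge\Psi\ge0 .
$$

The moment bounds follow from $\mathbb E\xi=1$, $\mathbb E\xi^2=2$ and Jensen's inequality. ∎

## 7 Identification of the cascade

From now on we work with degree constraints, keeping the notation of Section 6. Theorem 3.2 rests on two lemmas.

**Lemma 7.1.** *There is $y\in\mathcal B_N$ with $\|y-y^\circ\|_1\le C$.*

**Lemma 7.2.** *For all $D,D'\in Z$,*

$$
\|Y(D)-Y(D')\|_1\le C\log^{3/2}N\;\|D-D'\|_1 .
$$

We prove Lemma 7.1 later in this section, and Lemma 7.2 in Section 8.

**Proof of Theorem 3.2.** Take $y$ from Lemma 7.1, so that $y=Y(Ay)$. Since $A\hat y=D$, (6.1) gives

$$
\|Ay-D\|_1\le2\|y-\hat y\|_1\le C .
$$

Lemma 7.2 now bounds $\|y-Y(D)\|_1$ by $C\log^{3/2}N$. Consequently

$$
\|y^\circ-Y(D)\|_1\le C\log^{3/2}N . \tag{7.1}
$$

The theorem follows from (2.5), (6.1) and (7.1). ∎

**Proof of Lemma 7.1.** Write $c_{ij}=\nu_i+\nu_j$, where $\nu=-2\hat\lambda$. For each ordered pair $i\ne j$, let $I_{ij}$ be the closed interval with endpoints $\nu_i$ and $-\nu_j$. It has length $|c_{ij}|$, and $I_{ji}=-I_{ij}$.

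Let $J_\beta$ be the union of those $I_{ij}$ whose length is at most $1/\beta$. This set is closed and symmetric, and it shrinks as $\beta$ increases. The function $\phi(t)=\int_0^t1\{s\notin J_\beta\}\,ds$ is odd. Consider the pattern

$$
\sigma_{ij}=\operatorname{sgn}\big(\phi(\nu_i)+\phi(\nu_j)\big)=\operatorname{sgn}\int_{-\nu_j}^{\nu_i}1\{s\notin J_\beta\}\,ds .
$$

Its entry at $ij$ is zero if $I_{ij}\subset J_\beta$, and is $\operatorname{sgn}(c_{ij})$ otherwise. These patterns therefore form a chain as $\beta$ varies, and $y=\mathbb E\sigma$ lies in $\mathcal B_N$.

The vectors $\sigma$ and $\sigma^\circ$ differ only at pairs with $b_{ij}>1$ and $I_{ij}\subset J_\beta$. Call these pairs exceptional. We claim that each endpoint $i$ of an exceptional pair $ij$ belongs to some pair $il$ with $b_{il}\in[1,6]$.

If $b_{ij}\le6$, take $l=j$. Otherwise $I_{ij}$ contains points at distances $2/\beta$ and $5/\beta$ from $\nu_i$. Every point of $J_\beta$ is within $1/\beta$ of some $-\nu_l$. So there are $l$ and $l'$ with

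$$
\beta|\nu_i+\nu_l|\in[1,3],\qquad\beta|\nu_i+\nu_{l'}|\in[4,6].
$$

These indices are distinct, so one of them differs from $i$. This proves the claim.

At most $(1+\mathrm e^6)\Psi$ pairs have $b_e\in[1,6]$. Hence the exceptional pairs involve at most $C\Psi$ vertices, and there are at most $C\Psi^2$ such pairs. By Lemma 6.1,

$$
\|y-y^\circ\|_1\le\mathbb E\|\sigma-\sigma^\circ\|_1\le C\,\mathbb E\Psi^2\le C. \qquad∎
$$

**Proof of Theorem 3.3.** Consider the permutations of the vertices that preserve $D$. Each of their orbits in $E$ has at least $M=\binom r2$ elements. By uniqueness, $\hat w$ and $Y(D)$ are invariant under these permutations. Hence $c$, $y^\circ$ and $Y(D)$ are constant on orbits.

Sample $R_{y^\circ}$ and $R_{Y(D)}$ with the same $U$ and the same coins. A union bound over the orbits, together with (2.4) and (7.1), gives

$$
d_{TV}(R_{y^\circ},R_{Y(D)})\le M^{-1}\|y^\circ-Y(D)\|_1\le Cr^{-2}\log^{3/2}N .
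$$

Next compare the conditional law of $X$ given $\beta$ with $P_{\sigma^\circ}$. A coordinate with $b_e\le1$ has relative entropy at most $\tanh^2(b_e/2)\le b_e^2$ with respect to a fair coin. We use Pinsker's inequality for these coordinates and a union bound for the others:

$$
d_{TV}(\hat w,R_{y^\circ})\le\mathbb E\Big(\sum_{b_e\le1}b_e^2\Big)^{1/2}+\sum_e\mathbb E\big[\mathrm e^{-b_e};\,b_e>1\big]. \tag{7.2}
$$

Each value of $b_e$ occurs at least $M$ times. Thus

$$
\Big(\sum_{b_e\le1}b_e^2\Big)^{1/2}\le M^{-1/2}\sum_{b_e\le1}b_e\le(1+\mathrm e)M^{-1/2}\Psi ,
$$

and the first term of (7.2) is at most $C/r$.

For the second term, fix $e$ with $a=|c_e|>0$. Between $\beta=1/(2a)$ and $\beta=1/a$, at least $M$ factors of $f$ are multiplied by $\gamma=(1+\mathrm e^{-1})/(1+\mathrm e^{-1/2})<1$, and no factor increases. Since $f$ is decreasing,

$$
\mathbb E\big[\mathrm e^{-b_e};\,b_e>1\big]\le\frac{f(1/a)}a\le\gamma^M\frac{f(1/(2a))}a,
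\qquad
\mathbb E\psi(b_e)\ge\frac{f(1/(2a))}a\int_0^{1/2}\psi .
$$

The second term of (7.2) is therefore at most $C\gamma^M\,\mathbb E\Psi\le C/r$. ∎

## 8 Stability of the minimax solution

We use a standard fact about barycentric subdivisions (see, e.g., [10, Chapter III]). Choose a point in the relative interior of each non-empty face of a convex polytope, including the polytope itself. Then the simplices spanned by the points of nested families of faces triangulate the polytope. In particular, each point of the polytope is a convex combination, with positive coefficients, of the points of exactly one nested family, and the coefficients are unique.

**Proof of Proposition 2.2.** Let $\sigma=\operatorname{sgn}(A^T\nu)$. A point $z\in[-1,1]^E$ maximises $\langle\nu,Az\rangle$ exactly when it agrees with $\sigma$ on the support of $\sigma$. These points form a face of the cube, and this face is the full preimage in the cube of a face $Z_\sigma$ of $Z$.

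It follows that $\sigma\mapsto Z_\sigma$ is an order-reversing bijection from patterns to non-empty faces of $Z$, and that $A\sigma$ lies in the relative interior of $Z_\sigma$. The fact just quoted gives the existence and uniqueness of $y=Y(D)$.

Let $t_1>\dots>t_J$ be the distinct non-zero values of $|y_e|$, and put $t_{J+1}=0$. Suppose that $Az=D$ and that the sorted list of the $|z_e|$ is lexicographically at most that of $y$. We show that $z=y$ one level at a time.

Assume that $z=y$ on $\{|y_e|>t_j\}$, which is vacuous for $j=1$. The lexicographic inequality forces $|z_e|\le t_j$ on all remaining pairs. If $j=J+1$, this gives $z=y$. Otherwise choose $\nu$ with $\operatorname{sgn}(A^T\nu)=y^{[t_{j+1}]}$. Then

$$
0=\langle A^T\nu,y-z\rangle=\sum_{|y_e|=t_j}|(A^T\nu)_e|\,\big(t_j-\operatorname{sgn}(y_e)z_e\big).
$$

Every term is non-negative and every coefficient $|(A^T\nu)_e|$ is positive. So $z=y$ on $\{|y_e|=t_j\}$ as well. ∎

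Fix a maximal chain of patterns $0=\sigma^0\prec\dots\prec\sigma^N$, and put $\rho^k=\sigma^k-\sigma^{k-1}$. These vectors are non-zero and have disjoint supports. Lemma 7.2 follows by duality from the next estimate.

**Proposition 8.1.** *Let $\ell=\sqrt{\log_2N}$. If $\mu\in\mathbb R^N$ satisfies*

$$
|\langle\rho^k,A^T\mu\rangle|\le\|\rho^k\|_1\qquad(1\le k\le N), \tag{8.1}
$$

*then $\|\mu\|_\infty\le3\ell\,(2+\log N)$.*

**Proof of Lemma 7.2.** Cut the segment from $D$ to $D'$ into finitely many pieces, each inside one simplex of the subdivision. It suffices to treat one piece, so assume that both points lie in the simplex with vertices $A\sigma^0,\dots,A\sigma^N$. Then $Y(D)-Y(D')=\sum_kt_k\rho^k$ for some real $t_k$.

The vectors $A\rho^k$ form a basis of $\mathbb R^N$. Choose $\mu$ with $\langle\mu,A\rho^k\rangle=\operatorname{sgn}(t_k)\|\rho^k\|_1$ for all $k$. Then

$$
\|Y(D)-Y(D')\|_1=\sum_k|t_k|\,\|\rho^k\|_1=\langle\mu,D-D'\rangle\le\|\mu\|_\infty\|D-D'\|_1 ,
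$$

and Proposition 8.1 applies. ∎

**Proof of Proposition 8.1.** We describe the steps of the chain, and then bound averages of $\mu$ over the sets that appear.

*Step 1: the structure of the chain.* Let $\Gamma_k$ be the graph of pairs on which $\sigma^k$ vanishes. If $\sigma^k=\operatorname{sgn}(A^T\nu)$, its edges form a clique on $\{\nu=0\}$ and complete bipartite graphs between $\{\nu=a\}$ and $\{\nu=-a\}$, for $a>0$.

Call the clique the *core* if it has at least three vertices. Call every other component a *block*. A block is complete bipartite, with sides $(S,T)$; a single vertex counts as a block with one empty side.

A vector satisfies $\nu_i+\nu_j=0$ on all edges of $\Gamma_k$ exactly when it vanishes on the core and takes opposite constant values on the two sides of each block. So the number of blocks is the codimension of $Z_{\sigma^k}$, which is $k$. In particular, $\Gamma_0$ is a core and $\Gamma_N$ has no edges.

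In passing from $\Gamma_{k-1}$ to $\Gamma_k$, a block that loses an edge falls into at least two blocks. A core that loses an edge produces at least one block. Since the number of blocks rises by one, exactly one component changes, in one of two ways.

- **(I)** A block $(S,T)$ splits into blocks $(S_1,T_1)$ and $(S_2,T_2)$, with $S=S_1\cup S_2$ and $T=T_1\cup T_2$. Up to an overall sign, $\rho^k$ is $1$ on $S_1\times T_2$ and $-1$ on $S_2\times T_1$.
- **(II)** The core $V$ splits into a block $(S,T)$ and a set $V'$, which is either the new core or empty. After naming the sides suitably, $\rho^k$ is $1$ inside $S$ and on $S\times V'$, and is $-1$ inside $T$ and on $T\times V'$.

In both cases $\rho^k$ vanishes elsewhere. The signs follow because a vector defining $\sigma^k$ is zero on the core and has opposite constant values on the sides of each block.

Write $m(S)$ for the average of $\mu$ over $S$, and use $s,t,s_1,\dots$ for the sizes of $S,T,S_1,\dots$. For a block, put $g=m(S)+m(T)$. If the block is a single vertex $i$, assign the average $-\mu_i$ to its empty side, so that $g=0$.

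*Step 2: every block has $|g|\le2\ell$.* We prove by induction on the size of the block that, if $st\ge1$,

$$
|g|\le G(st),\qquad\text{where}\quad G(z)=\ell+\frac{\log_2z}{8\ell}. \tag{8.2}
$$

This suffices, since $G(N^2)\le2\ell$.

Such a block eventually splits as in (I). Let $g_1,g_2$ belong to the two parts, and set

$$
p=\frac{s_1}s,\qquad q=\frac{t_1}t,\qquad a=p(1-q),\qquad b=(1-p)q,
$$

$$
P=m(S_1)+m(T_2),\qquad Q=m(S_2)+m(T_1).
$$

Here $a+b>0$. Condition (8.1) says that $aP-bQ=\eta(a+b)$ with $|\eta|\le1$. Also $P+Q=g_1+g_2$. Solving these two equations gives

$$
P=\eta+\frac b{a+b}(g_1+g_2),\qquad Q=-\eta+\frac a{a+b}(g_1+g_2). \tag{8.3}
$$

Substitute these into $g=pq\,g_1+(1-p)(1-q)g_2+aP+bQ$. We find

$$
g=\Big(pq+\frac{2ab}{a+b}\Big)g_1+\Big((1-p)(1-q)+\frac{2ab}{a+b}\Big)g_2+\eta(a-b). \tag{8.4}
$$

Suppose that one part, say the second, is a single vertex. Then $g_2=0$, $ab=0$ and $pq+a+b=1$. So $|g|\le\max(|g_1|,1)$, which gives (8.2).

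Otherwise $0<p,q<1$. Put

$$
\theta=\frac{p+q}2,\qquad\kappa=\frac{(a-b)^2}{a+b}.
$$

The two non-negative coefficients in (8.4) equal $\theta-\kappa/2$ and $1-\theta-\kappa/2$. Since $pq\le\theta^2$ and $(1-p)(1-q)\le(1-\theta)^2$, the induction hypothesis gives

$$
|g_1|\le G(s_1t_1)\le G(st)+\frac{\log_2\theta}{4\ell},\qquad
|g_2|\le G(s_2t_2)\le G(st)+\frac{\log_2(1-\theta)}{4\ell}.
$$

Both upper bounds are at least $\ell$. Furthermore,

$$
|a-b|=\sqrt{\kappa(a+b)}\le\ell\kappa+\frac{a+b}{4\ell}.
$$

Inserting these estimates into (8.4), the terms in $\kappa$ contribute at most zero, and

$$
|g|\le G(st)+\frac{a+b-\mathsf h(\theta)}{4\ell},
$$

where $\mathsf h$ is the binary entropy in bits. By concavity, $\mathsf h(\theta)\ge2\min(\theta,1-\theta)$. The latter is at least $a+b$, because $a+b\le p+q$ and $a+b\le2-p-q$. This proves (8.2).

*Step 3: oscillation inside a block.* In a split of type (I), (8.3) gives

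$$
m(S_2)-m(S_1)=Q-g_1=-\eta+\frac{ag_2-bg_1}{a+b}.
$$

By Step 2, this has modulus at most $3\ell$. Hence, if $S_1$ is non-empty,

$$
|m(S)-m(S_1)|\le3\ell\Big(1-\frac{s_1}s\Big)\le3\ell\log\frac s{s_1}.
$$

The corresponding bounds for $S_2$, $T_1$ and $T_2$ hold by symmetry. Follow a vertex through the successive splits until it is isolated. The logarithms telescope, so for every block

$$
|\mu_i-m(S)|\le3\ell\log N\quad(i\in S),\qquad|\mu_i-m(T)|\le3\ell\log N\quad(i\in T). \tag{8.5}
$$

*Step 4: the core.* Consider a split of type (II). Let $v=|V'|$ and $m'=m(V')$, with $m'=0$ if $v=0$. Now put

$$
a=s(s-1+v),\qquad b=t(t-1+v).
$$

Then $0<\|\rho^k\|_1\le a+b$, and

$$
\langle\rho^k,A^T\mu\rangle=a\,m(S)-b\,m(T)+v(s-t)m' .
$$

Write $m(S)=g/2+z$ and $m(T)=g/2-z$. By (8.1) and Step 2,

$$
z=\zeta-\frac{v(s-t)}{a+b}\,m',\qquad\text{with }|\zeta|\le1+\ell\le2\ell. \tag{8.6}
$$

Consequently

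$$
|V|\,m(V)=(s+t)\frac g2+(s-t)\zeta+v\Big(1-\frac{(s-t)^2}{a+b}\Big)m' .
$$

If $v\ge1$, then $a+b\ge s^2+t^2\ge(s-t)^2$. So in all cases

$$
|V|\,|m(V)|\le3\ell(s+t)+v|m'| .
$$

Induction from the smallest core upwards shows that every core has $|m(V)|\le3\ell$.

Since $v|s-t|\le a+b$, (8.6) now gives $|z|\le5\ell$. Thus $|m(S)|,|m(T)|\le6\ell$ for every block that leaves the core. Each vertex belongs to one such block, and (8.5) completes the proof. ∎

## 9 Asymptotics of the Wilks statistic

**Proof of Theorem 3.4.** The law $R_{Y(D)}$ is feasible in (2.1), and it gives every graph weight at least $(1-\tau)/n$. Therefore $0\le\mathbf L\le-2n\log(1-\tau)$. This is the first inequality, and it settles the case $\tau=0$.

Let $\tau>0$, and write $Y(D)=\sum_k\alpha_k\sigma^k$ along a maximal chain. The first step of the chain is of type (II), so $\sigma^1=\operatorname{sgn}(A^T\nu)$ with $\nu=1_S-1_T$. On the support of $\sigma^1$ we have $Y(D)=\tau\sigma^1$. Hence the statistic

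$$
\chi(x)=\frac{\langle\nu,Ax\rangle}{\|A^T\nu\|_1}\in[-1,1]
$$

has mean $\tau$ under every feasible law.

With $j=s+t\in[1,N]$, we have

$$
\|A^T\nu\|_1=j(N-1)-2st\ge j(N-1-j/2)\ge N/2 .
$$

The entries of $A^T\nu$ have modulus at most $2$, so the squares of the coefficients of $\chi$ sum to at most $4/N$. Under the uniform law $P_0$, the variable $\chi$ therefore has mean zero and variance at most $4/N$. Hoeffding's inequality gives $P_0(\chi>1/2)\le\mathrm e^{-N/32}$.

Put $\kappa=1-1/N$. By Jensen's inequality,

$$
\frac1n\sum_x\log\big[n\hat w(x)(1-\kappa\chi(x))\big]\le\log(1-\kappa\tau).
$$

Use $\log(1-z)\ge-z-z^2$ for $z\le1/2$, and use $1-\kappa\chi\ge1/N$ where $\chi>1/2$. This yields

$$
\frac{\mathbf L}{2n}\ge-\log(1-\kappa\tau)-\frac4N-\mathrm e^{-N/32}\log N .
$$

Finally, $\log(1-\kappa\tau)\le\log(1-\tau)+\frac1{N(1-\tau)}$, which gives the second inequality. ∎

## 10 Convergence to a random graph limit

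The constant in Lemma 7.2 grows with $N$. For sorted targets we can remove this dependence by comparing networks of different sizes. In this section, norms of functions are $L^1$ norms unless marked otherwise.

**Lemma 10.1.** *Let $y\in\mathcal B_N$ and $y'\in\mathcal B_{N'}$, and suppose that $\delta_y$ and $\delta_{y'}$ are non-decreasing. Then, for every integer $k$ with $3\le k\le\min(N,N')$,*

$$
\|W_y-W_{y'}\|\le C\log^{3/2}k\,\Big(\|\delta_y-\delta_{y'}\|+\frac1k\Big).
$$

**Proof of Theorem 4.1.** Put $W_N=W_{Y(D^{(N)})}$. In Lemma 10.1, let $N,N'\to\infty$ and then $k\to\infty$. This shows that $(W_N)$ is Cauchy in $L^1$. Applied to two sequences of targets with the same limit $\delta$, the same argument shows that the limit $W$ depends only on $\delta$.

Generate graphs $G_N'$ with laws $R_{Y(D^{(N)})}$ from a common uniform variable $U$. By Theorem 3.2, we can couple $G_N$ with $G_N'$ so that $\mathbb E\|G_N-G_N'\|\to0$.

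Given $U$, the edges of $G'_N$ are independent. Hoeffding's inequality and a union bound over the $4^N$ pairs of vertex sets give

$$
\big\|G_N'-\tfrac12\big(1+W_N^{[U]}\big)\big\|_\square\to0\quad\text{in probability.}
$$

By (2.4), $\mathbb E\|W_N^{[U]}-W^{[U]}\|=\|W_N-W\|\to0$. The cut norm is dominated by the $L^1$ norm, so the theorem follows. ∎

**Proof of Lemma 10.1.** We first show that, for any $z\in\mathcal B_k$ and $z'\in\mathcal B_l$,

$$
\|W_z-W_{z'}\|\le C\log^{3/2}(kl)\Big(\|\delta_z-\delta_{z'}\|+\frac1k+\frac1l\Big). \tag{10.1}
$$

Write $z=\sum_j\alpha_j\sigma^j$ along a chain $\sigma^1\prec\sigma^2\prec\cdots$, with $\sigma^j=\operatorname{sgn}(A^T\nu^j)$. Replace each vertex by $l$ consecutive copies, and let $\tilde\nu^j\in\mathbb R^{kl}$ repeat the entries of $\nu^j$ accordingly. For small $\varepsilon>0$, define

$$
\tilde\sigma^j=\operatorname{sgn}A^T\big(\tilde\nu^1+\varepsilon\tilde\nu^2+\dots+\varepsilon^{j-1}\tilde\nu^j\big).
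$$

Each entry of $\tilde\sigma^j$ is the first non-zero sign among the corresponding entries of $A^T\tilde\nu^1,\dots,A^T\tilde\nu^j$, or zero if there is none. So the $\tilde\sigma^j$ form a chain, and $\tilde\sigma^j$ agrees with $\sigma^j$ on copies of distinct vertices.

Thus $\tilde z=\sum_j\alpha_j\tilde\sigma^j$ lies in $\mathcal B_{kl}$, and

$$
\|\delta_{\tilde z}-\delta_z\|\le\|W_{\tilde z}-W_z\|\le1/k .
$$

Construct $\tilde z'\in\mathcal B_{kl}$ from $z'$ in the same way. After rescaling, Lemma 7.2 reads

$$
\|W_{\tilde z}-W_{\tilde z'}\|\le C\log^{3/2}(kl)\,\|\delta_{\tilde z}-\delta_{\tilde z'}\| ,
$$

and (10.1) follows.

Now take $y$ as in the lemma. For $3\le k\le N$, let $z^k$ consist of the averages of $W_y$ over the off-diagonal squares of the $k\times k$ grid. Put $y^k=Y(Az^k)\in\mathcal B_k$, so that $y^N=y$.

On each of the $k$ intervals, $\delta_{y^k}$ is within $1/k$ of the average of $\delta_y$. Since $\delta_y$ is monotone with values in $[-1,1]$, it follows that

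$$
\|\delta_{y^k}-\delta_y\|\le3/k .
$$

Apply (10.1) to consecutive terms of the sequence $k_0=k$, $k_{j+1}=\min(2k_j,N)$, stopping at $N$. This gives

$$
\|W_{y^k}-W_y\|\le C\sum_{j\ge0}\frac{\log^{3/2}(2^jk)}{2^jk}\le C\,\frac{\log^{3/2}k}k .
$$

The same holds for $y'$. One more application of (10.1), to $y^k$ and $y'^k$, proves the lemma. ∎

**Proof of Corollary 4.2.** We first verify Example 2.1. Let $y$ be given by (2.2). Then $y^{[u]}$ is the pattern of the vector $\nu_i=v_i1\{F(|v_i|)>u\}$, so $y\in\mathcal B_N$.

In $\sum_jy_{ij}$, the terms with $|v_j|>|v_i|$ cancel in pairs, and a term with $v_j=-v_i$ is zero. If $v_i\ne0$, there remain $N|v_i|-1$ terms, each equal to $\operatorname{sgn}(v_i)F(|v_i|)$. Hence $Ay=D$. So $D$ is admissible and $Y(D)=y$.

Now let $\Theta$ have the desired law on $[1/8,1/4]$, and let $F$ be the distribution function of $(2-8\Theta)^{1/3}$. Use Example 2.1 with $(1-1/N)F$ in place of $F$. These targets satisfy the hypotheses of Theorem 4.1. In terms of labels $v,v'\in[-1,1]$, the limit is

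$$
W(v,v')=\operatorname{sgn}(v+v')\,F\big(\max(|v|,|v'|)\big).
$$

Let $\varrho$ be the length of $\{t\in[0,1]:F(t)\le U\}$. It has distribution function $F$.

Given $U$, sample three independent uniform labels and order them by modulus. With probability $\varrho^3$, all three moduli are below $\varrho$, and the vertices form a triangle with probability $1/8$. Otherwise, the vertex of largest modulus is joined to both others exactly when its label is positive. The remaining edge is decided independently, by a coin or by the sign of the second label. A triangle then has probability $1/4$.

The limiting triangle density is therefore $\frac14-\frac18\varrho^3$, which has the law of $\Theta$. For $F(t)=\tau t^3$, the same calculation gives $\varrho^3=\min(1,U/\tau)$, and hence the law stated in Example 2.1. ∎
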